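# On the number of steps of local search for the capacitated max-k-cut problem with few distinct weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The swap algorithm of Wu & Zhu (2014) for the capacitated max-k-cut problem is strongly polynomial when all edges have the same weight. In this note, we determine how far this extends to $d$ distinct weights. Let the $n$ vertices be divided into $k\ge2$ subsets of size $s$, where $s$ is at least a suitable constant times $d$. We construct an instance and an initial partition from which every pivot rule takes at least $n(cs/d)^d$ steps, and we show that no execution takes more than $n(Cs)^d$ steps. Here $c$ and $C$ are positive constants. Hence, for fixed $d$, the worst case is $\Theta(n^{d+1}/k^d)$ steps, for the best pivot rule as well as for the worst. The same bounds hold, with other constants, when a step may exchange any fixed number of vertices.

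**Keywords:** Distinct weights; local search; lower bound; max-k-cut problem; pivot rule.

## INTRODUCTION

In the capacitated max-k-cut problem of Gaur *et al.* (2008), the $n$ vertices of a weighted graph are to be distributed among $k$ subsets of bounded size, so that as much weight as possible lies between different subsets. The local search algorithm first proposed for it can cycle (Gaur *et al.*, 2011). Wu & Zhu (2014) repaired it by accepting a swap of two vertices only if the cut grows. They bounded the number of steps by the total edge weight $W$, and observed that equal weights give $O(n^2)$ steps and $O(n^4)$ time.

For unrestricted weights, local search for cut problems can take exponentially many steps under every pivot rule, that is, however the improving moves are chosen. Schäffer & Yannakakis (1991) proved this for swaps in graph bisection and for single-vertex flips in max-cut. For flips, graphs of degree four suffice (Monien & Tscheuschner, 2010; Michel & Scott, 2024). All these examples need an unbounded number of distinct weights.

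Less is known when there are few distinct weights. For flips in unweighted graphs, Kaul & West (2008) found improving sequences of quadratic length, and Papp & Wattenhofer (2019) proved a lower bound of $\Omega(n^{2-\epsilon})$ that holds for every pivot rule. Ganian *et al.* (2026) took the number $d$ of distinct weights as a parameter. They showed that local search is fixed-parameter tractable when a move changes a bounded number of weighted elements, which covers max-cut on graphs of bounded degree. We know of no published lower bound for flips or swaps that exceeds $n^2$ for a fixed $d$.

This leaves open whether the strongly polynomial case of Wu & Zhu extends to a bound $\varphi(d)\,n^{O(1)}$, perhaps with a good pivot rule or with larger exchanges. In this note we show that it does not, and we find the exact exponent. For fixed $d$, a fixed exchange size and sufficiently large subsets of equal size, the worst case over instances and initial partitions is $\Theta(n^{d+1}/k^d)$ steps under every pivot rule. Each step in our examples gains exactly 1. We also derive corollaries on the bound $W$, on growing $d$, and on max-cut without capacities.

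The construction uses two earlier ideas. Michel & Scott (2024) let a path restart a smaller graph several times and wait for it to finish. Papp & Wattenhofer (2019) recharge $M$ unit edges with $O(\sqrt M)$ vertices, and apply this recursively. Our repetition step wastes no weight, withstands moves of several vertices, and gains a factor of order $s/d$ in length for each new weight, where $s=n/k$.

## LOCAL SEARCH ALGORITHM

Let $G=(V,E)$ be a simple graph with $n$ vertices and positive integer weights $w(u,v)$ of sum $W$. An edge is *cut* if its ends lie in different subsets, and *uncut* otherwise. The max-k-section problem is the case in which every capacity equals $n/k$. For a fixed integer $q\ge2$ we consider the following algorithm.

**Initialization.** Take any partition $V_1,\dots,V_k$ that respects the capacities, and put $s=\max_i|V_i|$.

**Iterative step.** Reassign at most $q$ vertices so that every subset keeps its size and the weight of the cut increases. A pivot rule chooses among the possible reassignments.

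**Termination.** Stop when there is no such reassignment.

For $q=2$ this is the algorithm of Wu & Zhu (2014). We begin with the upper bound. It uses the standard device of replacing the weights by small ones that preserve all improving moves (Frank & Tardos, 1987; Poljak, 1995; Ganian *et al.*, 2026).

**Theorem 1.** If there are at most $d$ distinct weights, then every execution has at most
$$\tfrac12\,d\,n\,s\,(2qs)^{d-1}\le n(4qs)^d$$
steps.

**Proof.** We may assume that there are exactly $d$ weights, forming a vector $\lambda$. Let $y\in\mathbb Z^d$ count the uncut edges of each weight. A vertex lies on fewer than $s$ uncut edges, both before and after a step. So a step subtracts from $y$ a vector of
$$A=\{\delta\in\mathbb Z^d:\ \|\delta\|_1\le2qs,\ \lambda\cdot\delta\ge1\}.$$

The polyhedron $\{\mu:\mu\cdot\delta\ge1\text{ for all }\delta\in A\}$ contains $\lambda$. It lies in the positive orthant, since $A$ contains the unit vectors. Hence it has a vertex $\mu$, which solves $d$ independent equations $\mu\cdot\delta=1$.

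Apply Cramer's rule. The denominator is a nonzero integer. Expand the numerator along its column of ones, and bound each minor by the product of the $\ell_1$-norms of its rows. This gives $0<\mu_i\le d(2qs)^{d-1}$. Now $\mu\cdot y$ is nonnegative and falls by at least 1 in each step, while $\|y\|_1\le ns/2$. ∎

## GADGETS AND THEIR REPETITION

In this section there are two subsets and no capacities. A partition is a *signing* $\sigma$ of the vertices by $\pm1$, and to *flip* a set is to change the signs of its vertices. A vertex is *reversed* if its sign differs from its initial sign. We fix an integer $\rho\ge1$. The constants in this section depend only on $\rho$.

Consider a weighted graph $H$ with an initial signing $\sigma_0$ and a sequence of vertices $R=(v_1,\dots,v_N)$, called its *run*. Put $a=v_1$ and $z=v_N$. Each vertex other than $z$ may carry *ports*. A port has a positive integer weight and stands for an edge whose other end will be supplied later. Let $D(v)$ be the total weight of the ports at $v\ne z$, let $D(z)=-1$, and put
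$$f(\sigma)=\operatorname{cut}_H(\sigma)+\sum_{v\text{ reversed}}D(v).$$
Let $\sigma_t$ result from $\sigma_0$ by flipping $v_1,\dots,v_t$ in turn. Let $g_t(F)$ be the change of $f$ when the set $F$ is flipped in $\sigma_t$. We call $H$ a *gadget* if the following hold for $0\le t\le N$.

- **(G1)** Every vertex occurs in $R$ an odd number of times, $z$ occurs once, $a$ has a port, and $\sigma_0(z)=-\sigma_0(a)$.
- **(G2)** $g_t(\{v\})=1$ if $t<N$ and $v=v_{t+1}$, and $g_t(\{v\})\le-1$ otherwise.
- **(G3)** $g_t(F)\le|F|$ whenever $|F|\le\rho$.

**Lemma 1.** Take a cycle $p_1,\dots,p_{2m}$, $m\ge2$, with unit weights and alternating signs. Put three unit ports at $p_1$ and one at each of $p_2,\dots,p_{2m-1}$. With the run $(p_1,\dots,p_{2m})$, this is a gadget.

**Proof.** (G1) is clear. Direct every edge towards its end of larger index. Then $D(v)-1$ is the outdegree of $v$ minus its indegree. So reversing a set $U$ changes $f$ by $|U|$ minus twice the number of edges entering $U$. No edge enters $U$ exactly when $U$ is an initial segment of the run. This gives (G2) and (G3). ∎

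Next we build a larger gadget that executes the run of a given gadget $H$ several times.

**Layers.** A *layer* over a family of ports is a set of new vertices, with equally many of each sign. Each port is replaced by an edge of the same weight from its vertex to a new vertex of the opposite sign. We require that no parallel edges arise, and that some new vertex of each sign receives no edge. Each new vertex is then given ports whose total weight equals that of the edges it received.

**Feeders.** A *feeder* $Q$ for $H$ consists of layers $L_1,\dots,L_{2\rho}$, where $L_1$ is over the ports of $H$ and $L_{i+1}$ is over the ports of $L_i$. Only the ports of $L_{2\rho}$ remain, and we call them *top ports*. All new edges, including those from $L_1$ to $H$, are *feeder edges*.

We list the vertices of $Q$ layer by layer, from $L_{2\rho}$ down to $L_1$. Within each layer the signs alternate, beginning with $\sigma_0(a)$. The layer $L_1$ ends with a neighbor of $a$, and every other layer ends with a vertex that received no edge. Thus no feeder edge joins consecutive vertices of the list.

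**Repetition.** For odd $r$, the *$r$-fold repetition* $H'$ of $H$ is formed as follows.

1. Attach $r$ copies $Q_1,\dots,Q_r$ of a feeder to the one graph $H$. Multiply the initial signs in $Q_j$ by $(-1)^{j-1}$.
2. Add vertices $x_0,\dots,x_r$, where $x_j$ has initial sign $(-1)^{j-1}\sigma_0(a)$. Join $x_1,\dots,x_r$ to $z$ by unit edges.
3. Join consecutive vertices of the list $x_0,Q_1,x_1,\dots,Q_r,x_r$ by unit edges. This gives a path $P$ whose initial signs alternate.
4. The ports of $H'$ are the top ports of all copies, one *extra* unit port at every vertex of every $Q_j$, and two unit ports at $x_0$.

The run of $H'$ is
$$x_0,\ Q_1,\ R,\ x_1,\ Q_2,\ R,\ \dots,\ Q_r,\ R,\ x_r. \tag{1}$$

Let $\Phi_j$ be the weight of the cut feeder edges of $Q_j$, plus the weight of the top ports at reversed vertices of $Q_j$.

**Lemma 2.**

(i) Suppose that all or none of $Q_j$ is reversed. Then flipping at most $\rho$ vertices of $Q_j$ does not increase $\Phi_j$, whatever the signs on $H$.

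(ii) Suppose that $H$ has the signing $(-1)^{j-1}\sigma_0$. Then $\Phi_j$, as a function of the set of reversed vertices of $Q_j$, attains its maximum at every initial segment of the list.

**Proof.** Direct the feeder edges towards $H$. For $U\subseteq Q_j$, let $\operatorname{in}(U)$ and $\operatorname{out}(U)$ be the weights of the feeder edges entering and leaving $U$. Let $\operatorname{top}(U)$ be the weight of the top ports at $U$. By the definition of a layer,
$$\operatorname{top}(U)+\operatorname{in}(U)=\operatorname{out}(U). \tag{2}$$

(i) All edges between layers are cut. The flipped set misses some layer $L_i$. Let $F^+$ and $F^-$ be its parts in the layers of larger and of smaller index. No feeder edge joins these parts, so their effects add. Every edge leaving $F^+$ runs between layers, so $F^+$ contributes at most $\operatorname{top}(F^+)+\operatorname{in}(F^+)-\operatorname{out}(F^+)=0$. The set $F^-$ has no top port, and every edge entering it is cut. So it contributes at most $\operatorname{out}(F^-)-\operatorname{in}(F^-)=0$.

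(ii) When none of $Q_j$ is reversed, all its feeder edges are cut. By (2), reversing $U$ changes $\Phi_j$ by
$$\operatorname{top}(U)-\operatorname{in}(U)-\operatorname{out}(U)=-2\operatorname{in}(U).$$
This is zero for initial segments. ∎

**Lemma 3.** The $r$-fold repetition of a gadget is a gadget.

**Proof.** (G1) holds because $r$ is odd. For the other two conditions, split the function $f'$ of $H'$ into $\operatorname{cut}_H$, the terms $\Phi_j$, and the following terms.

- Each vertex of $P$ has one *unit term*. It comes from the extra port for a vertex of $Q_j$, from one of the two ports for $x_0$, and from the edge $x_jz$ for $x_j$ with $j\ge1$. Flipping the vertex changes its unit term by $\pm1$.
- The *path term* comes from the edges of $P$, the other port at $x_0$, and the value $-1$ assigned to the last vertex $x_r$ of the run.

Extend $P$ by two imaginary fixed end vertices. The one next to $x_0$ has the initial sign of $x_0$, and the one next to $x_r$ has the opposite of the initial sign of $x_r$. Up to a constant, the path term is the cut of this extended path.

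Throughout (1), the reversed vertices of $P$ form an initial segment, so the extended path has exactly one uncut edge. Every subpath of $P$ has two boundary edges in the extended path, and at most one of them is uncut. Hence *flipping a set never increases the path term*. Flipping one vertex of $P$ changes this term by 0 if the vertex is the last reversed or the first unreversed one, and by $-2$ otherwise.

Now consider the influence of $P$ on $H$. For $v$ in $H$, let $e(v)=\sigma(v)\sum_{u\in P}w(u,v)\sigma(u)$, where absent edges have weight 0. Flipping $F\subseteq V(H)$ changes $f'$ by the change of $\operatorname{cut}_H$ plus $\sum_{v\in F}e(v)$. In comparison, $g_t(F)$ is the change of $\operatorname{cut}_H$ plus $\sum_{v\in F}\sigma_t(v)\sigma_0(v)D(v)$.

An unreversed copy $Q_i$ contributes $(-1)^i\sigma_0(v)D(v)$ to the sum defining $e(v)$, for $v\ne z$. An unreversed $x_i$ with $i\ge1$ contributes $(-1)^i\sigma_0(z)$ to the sum defining $e(z)$. Also, since $r$ is odd,
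$$-\sum_{i=1}^{j}(-1)^i+\sum_{i=j+1}^{r}(-1)^i=(-1)^{j-1}\qquad(0\le j\le r). \tag{3}$$
Every state of (1) has one of two types.

*Type A.* The $j$-th execution of $R$ has made $t$ flips, $0\le t\le N$, and $x_j$ is the first unreversed vertex of $P$. Then $H$ has the signing $(-1)^{j-1}\sigma_t$. The first $j$ copies and the first $j-1$ of $x_1,\dots,x_r$ are reversed. By (3), $e(v)=\sigma_t(v)\sigma_0(v)D(v)$ for all $v$ in $H$, including $z$. Therefore
$$\text{flipping }F\subseteq V(H)\text{ changes }f'\text{ by exactly }g_t(F). \tag{4}$$
The edge $x_jz$ is cut if $t<N$ and uncut if $t=N$.

*Type B.* For some $1\le j\le r+1$, the run $R$ has been executed $j-1$ times and $x_1,\dots,x_{j-1}$ are reversed. If $j\le r$, the reversed part $U$ of $Q_j$ is a proper initial segment, possibly empty. The case $j=r+1$ is the final state, and there we put $Q_j=U=\emptyset$. Now $H$ has the signing $(-1)^{j-1}\sigma_0$, and (3) gives
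$$e(z)=D(z),\qquad e(v)=-D(v)+2\sum_{u\in U}w(u,v)\le D(v)\quad(v\ne z).$$
These formulas remain valid if $U$ is replaced by any subset of $Q_j$. So, even after arbitrary flips inside $Q_j$,
$$\text{flipping }F\subseteq V(H)\text{ changes }f'\text{ by at most }g_0(F). \tag{5}$$
In the state itself we have $e(a)\le D(a)-2$. For $j\le r$ this is because the last vertex of $Q_j$ is an unreversed neighbor of $a$. For $j=r+1$ it is because $D(a)\ge1$.

We now prove (G3). Let $|F|\le\rho$. The path term does not increase, so we leave it out and flip $F$ in stages. In type B, first flip $F\cap Q_j$, which does not increase $\Phi_j$ by Lemma 2(ii). Next, in both types, flip $F\cap V(H)$. By (4) or (5), and (G3) for $H$, this gains at most $|F\cap V(H)|$. Finally flip the rest of $F$, which increases no $\Phi_i$ by Lemma 2(i). In the first and last stages the unit terms gain at most $|F\cap P|$ in total. So the gain is at most $|F|$.

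For (G2), first let $v$ be in $H$. In type A the claim follows from (4). In type B the gain of $v\ne a$ is at most $g_0(\{v\})\le-1$, and the gain of $a$ is at most $g_0(\{a\})-2=-1$.

Now let $v\in P$. By Lemma 2, flipping $v$ increases no $\Phi_i$. There are four cases.

1. The vertex $v$ is neither the last reversed nor the first unreversed vertex of $P$. Its gain is at most $-2+1=-1$.
2. The vertex $v$ is the last reversed one. Either its unit term comes from a port, or $v=x_j$ has just been flipped and $x_jz$ is now cut. In both cases the unit term falls by 1, so the gain is at most $-1$.
3. The vertex $v$ is the first unreversed one, and it is $x_0$ or lies in some $Q_j$. Then $v$ is next in (1). The path term is unchanged, and so are all $\Phi_i$, by Lemma 2(ii). The unit term rises by 1, so the gain is 1.
4. The vertex $v=x_j$, $j\ge1$, is the first unreversed one. The state has type A, and only the unit term changes. The gain is 1 if $t=N$, which is when $x_j$ is next in (1), and $-1$ otherwise. ∎

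We use Lemma 3 in two ways. With one new weight, a feeder of constant size suffices, so we can afford many copies of it. With no new weight, a feeder for $M$ ports has size $O(\sqrt M)$, and we take three copies at a time.

**Lemma 4.** There is a constant $C_1$ such that, for all $d\ge1$ and odd $r\ge3$, some gadget has at most $C_1dr$ vertices, at most $C_1r$ ports at each vertex, and a run of length at least $r^{d+1}$. Its edges and ports have at most $d$ distinct weights. These include 1 and are at most $(C_1r)^{d-1}$.

**Proof.** *First phase.* A *bundle* is a set of ports at distinct vertices of the same initial sign. Its sign is that sign, and its weight is the total weight of its ports. A *pair* consists of two bundles of equal weight and opposite signs. A *single* is a bundle consisting of one unit port.

Put $w_1=1$ and $w_2=20\rho r$. We construct gadgets $H_1,\dots,H_d$ and numbers $w_3,\dots,w_{d+1}$ with the following properties.

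- The edges and ports of $H_i$ have weights in $\{w_1,\dots,w_i\}$.
- The ports of $H_i$ split into at most two pairs and at most five singles, with bundle weights in $\{w_1,\dots,w_{i+1}\}$.
- The signs of the singles sum to $2+\varepsilon_i$, where $\varepsilon_i$ is the initial sign of the first vertex of the run of $H_i$.

Let $H_1$ be the cycle of Lemma 1 on $2w_2+2$ vertices, with $p_1$ positive. The ports at $p_1$ are three singles. The other ports form a pair whose bundles have weight $w_2$.

Given $H_i$, take layers with ten vertices of each sign. In $L_1$, attach each of the at most nine bundles to a vertex of its own, and give that vertex one port whose weight is that of the bundle. In each later layer, attach each port to a vertex of its own, which gets one port of the same weight. The number of layers is even, so every bundle yields one top port of the same weight and sign. Let $H_{i+1}$ be the $r$-fold repetition with this feeder. Its weights lie in $\{w_1,\dots,w_{i+1}\}$, and $\varepsilon_{i+1}=-\varepsilon_i$.

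The feeder has $40\rho$ vertices, so the extra ports of $H_{i+1}$ form a pair whose bundles have weight $20\rho r=w_2$. The top ports lie at distinct vertices. The copies alternate in sign and $r$ is odd, so the signed sum of the weights of all top ports is $\Delta=2+\varepsilon_i\in\{1,3\}$. At least $\Delta$ singles of $H_i$ are positive, so $Q_1$ has at least $\Delta$ positive top ports of weight 1. Declare $\Delta$ of them to be singles. The other top ports then form a pair, and we call the weight of its bundles $w_{i+2}$. The two ports at $x_0$ are also singles. Thus there are at most five singles, and their signs sum to $\Delta-2\varepsilon_i=2+\varepsilon_{i+1}$, as required.

We have $w_{i+2}\le9r\max(w_1,\dots,w_{i+1})$, which gives the bound on the weights. Each repetition adds $O(r)$ vertices and multiplies the length of the run by at least $r$. So $H_d$ has $O(dr)$ vertices and a run of length at least $r^d$. It has $O(r)$ ports, at most three at each vertex.

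*Second phase.* Suppose that a gadget has $M$ ports, with at most $h=\lceil\sqrt M\rceil+1$ at each vertex. This holds for $H_d$. Form a layer with $h+1$ vertices of each sign as follows. List the ports of one sign so that those at the same vertex are consecutive, and deal them cyclically to $h$ new vertices of the opposite sign. Do the same for the other sign. No parallel edges arise, and each new vertex receives at most $\lceil M/h\rceil\le h-1$ edges. Give it one port for each edge received, of the same weight.

There are again $M$ ports, so we can form all $2\rho$ layers in this way. The 3-fold repetition with this feeder introduces no new weight and adds $O(\sqrt M)$ vertices. It has at most $h$ ports at each vertex, and its number of ports is
$$M'=3\big(M+2\rho(2h+2)\big)+2\le3(\sqrt M+4\rho)^2 .$$
Since $M'\ge M$, the operation can be iterated. The last inequality implies
$$\sqrt{M'}+12\rho\le\sqrt3\,(\sqrt M+12\rho).$$
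So after $j$ iterations starting from $H_d$ we have $\sqrt M=O(3^{j/2}\sqrt r)$.

Perform $\lceil\log_3r\rceil$ iterations. By summing a geometric series, they add $O(r)$ vertices in total. They leave $O(r)$ ports at each vertex and multiply the length of the run by at least $r$. ∎

It remains to remove the ports and to make one move of $\rho$ vertices do the work of one flip.

**Lemma 5.** There is a constant $C_2\ge1$ such that, for all $d\ge1$ and odd $r\ge3$, there are a graph $G_0$ and signings $\tau_0,\dots,\tau_N$, with $N\ge r^{d+1}$, that have the following properties.

(i) $G_0$ has at most $C_2dr$ vertices and at most $d$ distinct weights, each at most $(C_2r)^{d-1}$.

(ii) In $\tau_t$, $t<N$, there is exactly one set of at most $\rho$ vertices whose flip increases the cut. It is a path on $\rho$ vertices with alternating signs, and its flip gains 1 and leads to $\tau_{t+1}$. In $\tau_N$ there is no such set.

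**Proof.** Take the gadget of Lemma 4, with $n_1$ vertices and largest weight $\omega$. Add a complete bipartite graph $K_{m,m}$ with edges of weight $\omega$ and with opposite signs on its two sides. Its vertices play the part of the fixed nodes of Papp & Wattenhofer (2019). Choose $m=O(dr)$ larger than $n_1+2\rho$ and than the number of ports at any vertex.

Replace the ports at each vertex $v$ by edges of the same weights to distinct vertices of $K_{m,m}$ with sign $\sigma_0(v)$. Join $z$ by a unit edge to a vertex of $K_{m,m}$ with sign $-\sigma_0(z)$. Call this graph $G_1$.

As long as $K_{m,m}$ keeps its signs, the cut of $G_1$ equals $f$ plus a constant. When at most $\rho$ vertices of $K_{m,m}$ are flipped one after another, each gains at most $\omega(n_1+\rho)-\omega(m-\rho)\le-1$, whatever the signs on the gadget. Hence (G2) and (G3) hold along the run for the cut of $G_1$, for all vertices and sets in $G_1$.

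Form $G_0$ by attaching to every vertex $v$ of $G_1$ a pendant path of $\rho-1$ new vertices, with unit edges. Let $T_v$ consist of $v$ and these vertices. Let $\tau_t$ extend the $t$-th signing of the run so that the signs alternate on every $T_v$.

Consider a set $F$ with $|F|\le\rho$. If $F=T_v$, its gain is that of $v$ in $G_1$, which is given by (G2). Otherwise $F$ contains no $T_v$ entirely. Put $F_1=F\cap V(G_1)$. By (G3), the edges of $G_1$ gain at most $|F_1|$. All pendant edges are cut, and for each $v\in F_1$ at least one edge of $T_v$ becomes uncut. So the gain of $F$ is at most 0. ∎

## WORST CASE BOUND

We now return to the capacitated problem and prove the main result.

**Theorem 2.** For every $q\ge2$ there is a constant $c>0$ with the following property. For all integers $k\ge2$, $d\ge1$ and $s\ge d/c$, there is an instance of the max-k-section problem with $n=ks$ vertices and at most $d$ distinct weights, each at most $s^{d-1}$, and an initial partition from which every execution of the algorithm has at least
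$$n\left(\frac{cs}{d}\right)^d$$
steps. Every step of these executions increases the cut by exactly 1.

**Proof.** Let $\rho=2\lfloor q/2\rfloor$, $K=6qC_2$ and $c=1/(6K^2)$. Let $r$ be the largest odd integer not exceeding $3s/(Kd)$. Since $s\ge Kd$, we have $r\ge3$ and $r\ge s/(Kd)$. Take $G_0$ from Lemma 5, with $n_0$ vertices and largest weight $\omega$. Then $s\ge2qn_0$ and $\omega\le s^{d-1}$.

Form a *block* by adding isolated vertices to a copy of $G_0$, signed by $\tau_0$, until it has $s$ vertices of each sign. Its two sign classes are two subsets of the initial partition. Take $\lfloor k/2\rfloor$ such blocks. If $k$ is odd, take one more block, consisting of $s$ isolated vertices, as the last subset. Finally, join every two vertices of different blocks by an edge of weight $\omega$.

We show by induction that every subset stays inside its block, and that every copy of $G_0$ carries one of the signings $\tau_t$. Consider a reassignment of at most $q$ vertices in such a state.

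Suppose that it sends a vertex to a subset of another block. That subset keeps at least $s-q$ of its vertices, so edges of total weight at least $(s-q)\omega\ge qn_0\omega$ become uncut. Every vertex was on fewer than $n_0$ uncut edges, so less than $qn_0\omega$ becomes cut. The reassignment is not improving.

Otherwise the reassignment flips equally many vertices of each sign in each block. It therefore moves an even number of vertices, hence at most $\rho$. Its gain is the sum of the gains in the copies of $G_0$. If this sum is positive, then by Lemma 5 one copy passes from some $\tau_t$ to $\tau_{t+1}$. This uses $\rho$ vertices, so nothing else moves and the gain is 1.

Conversely, the passage from $\tau_t$ to $\tau_{t+1}$ is always a permitted step, because it flips an alternating path with an even number of vertices. So every execution has exactly $\lfloor k/2\rfloor N$ steps. Since $3Kd\le(6K)^d$,
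$$\lfloor k/2\rfloor N\ \ge\ \frac k3\left(\frac{s}{Kd}\right)^{d+1}=\frac{n}{3Kd}\left(\frac{s}{Kd}\right)^{d}\ \ge\ n\left(\frac{cs}{d}\right)^d.\qquad∎$$

In the following corollaries, the worst case is taken over instances with at most $d$ distinct weights and over initial partitions.

**Corollary 1.** Fix $q$ and $d$. For all $k\ge2$ and all sufficiently large $s=n/k$, the worst case number of steps for the max-k-section problem is $\Theta(n^{d+1}/k^d)$ under every pivot rule. If $k$ is also fixed, there are instances with $W=\Theta(n^{d+1})$ and initial partitions from which every pivot rule takes $\Omega(W)$ steps.

**Proof.** The first claim combines Theorems 1 and 2. For the instance of Theorem 2, $W$ is at least the number of steps and at most $n^2s^{d-1}/2=kns^d/2$. ∎

Thus, for fixed $k$, both step bounds of Wu & Zhu (2014) are tight up to a constant factor under every pivot rule. In particular, an implementation that examines all pairs in each step needs $\Omega(n^4)$ time in the worst case, even for equal weights.

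**Corollary 2.** Fix $q$. If $s\to\infty$ and $d=s^{o(1)}$, then the worst case number of steps for the max-k-section problem is $n\,s^{(1+o(1))d}$ under every pivot rule. Moreover, for no fixed $k\ge2$ and no function $\varphi$ does any pivot rule always finish in $\varphi(d)\,n^{O(1)}$ steps.

**Proof.** Both $cs/d$ and $4qs$ are $s^{1+o(1)}$. For the second claim, apply Corollary 1 with $d$ larger than the supposed exponent. ∎

**Corollary 3.** Fix $\rho\ge1$ and $d\ge1$. For max-cut without capacities, local search that flips at most $\rho$ vertices per step takes $\Theta(n^{d+1})$ steps in the worst case under every pivot rule.

**Proof.** For the lower bound, use Lemma 5 with $r=\Theta(n)$ and add isolated vertices. The proof of Theorem 1 uses the subset sizes only through their upper bound $s$, so it applies with $s=n$ and $q=\rho$. ∎

By Corollary 3, the fixed-parameter bound of Ganian *et al.* (2026) on local search for max-cut does not extend to graphs of unbounded degree. No complexity assumption is needed for this.

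These lower bounds concern improving sequences that start at a specified partition and end at an exact local optimum. They do not apply to a random initial partition, or to the approximate local search of Orlin *et al.* (2004), which may stop earlier. When $d$ grows, Theorems 1 and 2 differ by a factor $(O(d))^d$, and we have not closed this gap.
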